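# Exponential stability of finite-sample MPPI: fixed sample size, nonunique minimizers and infinite-horizon guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies model predictive path integral (MPPI) control of deterministic nonlinear systems with bounded inputs, under local Lipschitz continuity and a cost domination condition. In this setting, MPPI was known to reach a neighborhood of the origin with high probability when the optimal input sequence is unique. We prove semi-global exponential stability, for all time and without uniqueness, for a version of MPPI that scales the prior and the temperature with the state and adds a small random linear term to the cost. A fixed number $O(\ln(2/p))$ of samples per step gives failure probability at most $p$. This requires a regularity condition at the origin, which positive definite quadratic costs satisfy. Without that condition, state-dependent parameters give almost sure convergence from every initial state and near-optimal expected infinite-horizon cost.

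For unmodified MPPI with a full-support prior and convex minimizer sets, we prove practical exponential stability over $T$ steps. The sample size is logarithmic in $T/p$ and does not grow as the temperature decreases. For real-analytic costs and the uniform prior, no condition on the minimizers is needed at low enough temperature. Accuracy $\varepsilon$ then takes $O(\varepsilon^{-d}\ln(2T/p))$ samples, where $d$ is the dimension of the input sequence, and this order is optimal. The constants in our sample bounds are at least exponential in $d$.

## 1. Introduction

Model predictive control (MPC) computes each input by optimizing a predicted trajectory. Its stability without terminal constraints is well understood when the optimization is exact or has a controlled error (Grimm et al., 2005; Grüne and Rantzer, 2008; Fiedler and Trimpe, 2025). For nonconvex and nonsmooth problems, such accuracy is hard to certify with derivative-based solvers.

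Model predictive path integral (MPPI) control (Williams et al., 2017) replaces the solver by simulation. It draws $M$ input sequences from a prior and averages them with exponential cost weights at temperature $\lambda$. Two features complicate its analysis. The feedback is random at every step, and the average of two good plans, such as the two ways around an obstacle, can be a bad plan (Liu et al., 2026).

The theory of MPPI has developed in two directions. (1) The first treats it as an optimizer. Yi et al. (2024) prove contraction for quadratic costs, and Homburger et al. (2025) study the low-temperature limit. Fiedler and Borghi (2026) prove finite-sample bounds for nonconvex objectives with a unique minimizer. (2) The second concerns the closed loop. Yoon and Kim (2026a,b) establish finite-time practical stability, assuming a unique nondegenerate minimizer in the nonlinear case. Ito et al. (2026) study the effect of the sampling covariance. Yan (2026) stabilizes the infinite-sample linear quadratic loop through the warm start and bounds finite-time exit probabilities for finite samples.

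The closest work is Lei et al. (2026), whose setting we adopt. Their Proposition 10 shows that the state visits a neighborhood of the origin within $T$ steps with probability greater than $1-p$. It assumes a unique minimizer, and its proof takes $M$ of order at least $(T/p)\exp(C^2/\lambda^2)$, where $C$ bounds the cost. None of the finite-sample guarantees just described gives convergence to the origin or holds for all time. The sampling-based scheme of Bobiti and Lazar (2017) is stabilizing, but it relies on terminal ingredients and a feasible warm start.

Our results assume local Lipschitz continuity and cost domination, as in Lei et al. (2026). The contributions are:

1. **Exponential stability with a fixed sample size (Theorem 2).** Under a regularity condition at the origin, MPPI with a state-scaled prior and temperature and a random linear tilt is semi-globally exponentially stable with probability at least $1-p$. The sample size depends on neither time nor accuracy, and minimizers may be nonunique.
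2. **Global guarantees (Theorem 3).** With state-dependent parameters, the state converges almost surely from every initial condition. The expected cost is within any prescribed factor greater than one of the infinite-horizon optimum. Under the regularity condition, the parameters are constant on any prescribed bounded set.
3. **Sharp guarantees for the unmodified algorithm (Theorem 1, Corollary 1, Proposition 4).** Practical recurrence is strengthened to practical exponential stability over $T$ steps. Uniqueness is replaced by either convex minimizer sets or a level-set condition that covers analytic costs. In the latter case, the sample complexity for the uniform prior is matched by a lower bound.

Several ingredients are borrowed. Sampling at a scale proportional to the distance from the optimum is classical for evolution strategies (see Auger and Hansen, 2013). Homburger et al. (2025) shrink temperature and covariance together along optimizer iterations. Random linear perturbations isolate minimizers in Mulmuley et al. (1987), and they control fluctuations of Gibbs measures in Aizenman and Wehr (1990) and Eldan (2020). Proposition 3 adapts the horizon estimates of Tuna et al. (2006) and Grüne and Rantzer (2008).

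*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal D:=\{2^j:j\in\mathbb Z\}$ and $d:=mN$. For a compact convex set $\mathbb K$, $\operatorname{Unif}(\mathbb K)$ is normalized Lebesgue measure on $\mathbb K$ within its affine hull. The matrix $\Pi_0$ extracts $u_0$ from $\mathbf u=(u_0,\dots,u_{N-1})$. For $S\in\mathbb R^{m\times m}$, we set $\mathbf S:=I_N\otimes S$.

## 2. Problem Setting and Algorithm

### 2.1 System Dynamics and Optimization Problem

We consider
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U,\tag{1}$$
where $\mathbb U\subseteq[-u_{\max},u_{\max}]^m$ is nonempty, compact and convex. Given nonnegative costs $\ell$ and $\ell_f$, let
$$J_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(\hat x_k,u_k)+\ell_f(\hat x_N),\qquad V_N(x):=\min_{\mathbf u\in\mathbb U^N}J_N(x,\mathbf u),$$
where $\hat x_0=x$ and $\hat x_{k+1}=f(\hat x_k,u_k)$. Let $V_\infty(x)$ be the infimum of $\sum_{k\ge0}\ell(\hat x_k,u_k)$ over infinite admissible input sequences.

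**Assumption 1 (Local Lipschitz continuity).** The functions $f$, $\ell$ and $J_N$, $N\ge1$, are Lipschitz on bounded sets.

**Assumption 2 (Cost domination).** There are a continuous, positive definite, radially unbounded function $\sigma$ and a locally bounded function $\bar a\ge1$ such that $\ell(x,u)\ge\sigma(x)$ and $V_N(x)\le\bar a(x)\sigma(x)$ for all $x$, $u$ and $N\ge1$.

Define the compact set $X_c:=\{x:\sigma(x)\le c\}$ and the constant $\gamma(c):=\sup_{X_c}\bar a$. Lemma 2 in the appendix shows that
$$\sigma\le V_\infty\le\gamma(c)\,\sigma\quad\text{on }X_c.\tag{2}$$
Since $V_2(0)=0$, there is $u_e\in\mathbb U$ with $\ell(0,u_e)=0$ and $f(0,u_e)=0$.

**Remark 1 (Discussion of Assumptions 1–2).** Both follow from Assumptions 2–3 of Lei et al. (2026). Indeed, every bounded set lies in a sublevel set of $V_N$, and $\ell(x,u)=J_{N+1}(x,(u,\mathbf u))-J_N(f(x,u),\mathbf u)$. We do not impose their assumption of a unique minimizer.

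### 2.2 Finite-Sample MPPI Algorithms

One update uses a horizon $N$, a sample size $M$, a temperature $\lambda>0$ and a tilt size $\eta\ge0$. It also uses a cost scale $s>0$, an invertible matrix $S$ and a prior $P$ on $\mathbb U_S^N$, where $\mathbb U_S:=\{u\in\mathbb U:\|S^{-1}u\|_\infty\le1\}$.

At state $x$, draw $\mathbf u^{(1)},\dots,\mathbf u^{(M)}\sim P$ and $\xi\sim\operatorname{Unif}([-\eta,\eta]^d)$, independently of each other and of the past. Compute
$$\omega_i\propto\exp\Big(-\frac1\lambda\Big[\frac{J_N(x,\mathbf u^{(i)})}{s}-\xi^\top\mathbf S^{-1}\mathbf u^{(i)}\Big]\Big),\qquad \bar{\mathbf u}:=\sum_{i=1}^M\omega_i\mathbf u^{(i)},\tag{3}$$
with $\sum_i\omega_i=1$, and apply $\Pi_0\bar{\mathbf u}$. This input is admissible by convexity.

**Algorithm 1 (Fixed-prior MPPI).** Use (3) with $s=1$, $S=u_{\max}I$ and a prior that does not depend on the state. For $\eta=0$ this is the algorithm of Lei et al. (2026).

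**Algorithm 2 (Scaled MPPI).** Fix invertible matrices $(S_s)_{s\in\mathcal D}$ and write $\mathbb U_s:=\mathbb U_{S_s}$. At $x\ne0$, let $s=s(x)$ be the element of $\mathcal D$ in $[\sigma(x),2\sigma(x))$. Use (3) with $S=S_s$ and $P=\operatorname{Unif}(\mathbb U_s^N)$. At $x=0$, apply $u_e$.

The next assumption is imposed only where stated.

**Assumption 3 (Regular scaling).** For all $N\ge2$, $s\in\mathcal D$ and $x\in X_s$, the set $\mathbb U_s^N$ contains a minimizer of $J_N(x,\cdot)$ over $\mathbb U^N$. For all $N\ge2$ and $c\in\mathcal D$, there is $\kappa_{N,c}\ge1$ such that
$$|J_N(x,\mathbf u)-J_N(x,\mathbf u')|\le\kappa_{N,c}\,s\,\|\mathbf S_s^{-1}(\mathbf u-\mathbf u')\|$$
whenever $s\in\mathcal D$, $s\le c$, $x\in X_s$ and $\mathbf u,\mathbf u'\in\mathbb U_s^N$.

At each single scale, this inequality follows from Assumption 1. The new requirement is uniformity as $s\to0$. For quadratic costs it places no further restriction on the dynamics.

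**Lemma 1 (Quadratic costs).** Suppose Assumptions 1–2 hold with $\sigma(x)=x^\top Qx$, $\ell(x,u)=\sigma(x)+u^\top Ru$ and $\ell_f(x)=x^\top Q_fx$, where $Q,R\succ0$ and $Q_f\succeq0$. Then Assumption 3 holds with $S_s=(\gamma(s)s/\lambda_{\min}(R))^{1/2}I$. The same is true if $\ell$ also contains a nonnegative state penalty that vanishes near the origin.

## 3. Main Results

Section 3.1 bounds the suboptimality of one update, without passing through the infinite-sample limit. Section 3.2 converts suboptimality into a Lyapunov inequality. Section 3.3 treats Algorithm 1 and shows its limitations, and Sections 3.4 and 3.5 overcome them with Algorithm 2. The proofs are in the appendices.

### 3.1 Suboptimality of the Finite-Sample Update

We work in the coordinates $v=\mathbf S^{-1}\mathbf u$. Set
$$\mathbb K:=\mathbf S^{-1}\mathbb U_S^N\subseteq[-1,1]^d,\qquad g(x,v):=J_N(x,\mathbf Sv)/s,\qquad g^\star(x):=\min_{v\in\mathbb K}g(x,v).$$
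The samples become $v_1,\dots,v_M$, their law is still denoted by $P$, and the update is $\bar v=\sum_i\omega_iv_i$. Let $X$ be a compact set of states, and let $\kappa\ge1$ be a Lipschitz constant of $g(x,\cdot)$ for all $x\in X$. The quantity to bound is
$$G:=g(x,\bar v)-g^\star(x).$$

**Proposition 1 (Tilted update).** Let $x\in X$, $a,e>0$ and $\delta\in(0,1)$, and suppose $P(g(x,\cdot)\le g^\star(x)+a)\ge q>0$. If
$$\eta=\frac e{2d},\qquad M\ge\frac8q\ln\frac2\delta,\qquad \lambda\le\min\Big\{\frac e{\ln(2/q)},\ \frac{\delta e^3}{4d^2\kappa^2}\Big\},\tag{4}$$
then $\mathbb P(G\le a+3e)\ge1-\delta$.

Without the tilt, we use one of two conditions, required for every $x\in X$.

- **(C)** The set of minimizers of $g(x,\cdot)$ is convex.
- **(L)** If a level set $\{v:g(x,v)=b\}$ has positive $P$-measure, then $g(x,\cdot)\le b$ on its convex hull.

We say that $P$ *covers* $X$ if $\inf_{x\in X}P(g(x,\cdot)\le g^\star(x)+a)>0$ for every $a>0$. Every prior with full support has this property.

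**Proposition 2 (Untilted update).** Let $\eta=0$ and $e>0$.

1. If (C) holds and $P$ covers $X$, there are $\bar\lambda,q_*>0$ such that $\mathbb P(G>e)\le\exp(-Mq_*/8)$ for all $x\in X$, $\lambda\le\bar\lambda$ and $M\ge1$.
2. If (L) holds, then for all $M\ge1$ and $\delta>0$ there is $\bar\lambda>0$ such that $\mathbb P(g(x,\bar v)>\min_ig(x,v_i)+e)\le\delta$ for all $x\in X$ and $\lambda\le\bar\lambda$.

**Remark 2 (Interpretation).** Averaging does harm only when distant samples share the weight. The tilt makes this unlikely, because the weighted variance of the samples has expectation at most $d\lambda/\eta$ for every cost and every $M$.

Condition (C) includes unique minimizers. Condition (L) holds if all level sets are $P$-null. It also holds if $g(x,\cdot)$ is real-analytic near $\mathbb K$ and $P\ll\operatorname{Unif}(\mathbb K)$, since a level set of positive measure is then all of $\mathbb K$.

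### 3.2 Lyapunov Decrease

We use $V_\infty$ as the Lyapunov function, which allows the horizon to vary along a trajectory. For $c>0$ and $\theta\in(0,1]$, define
$$\Gamma:=\gamma\big((\gamma(c)+1)c\big),\qquad \underline N(c,\theta):=\big\lceil2+\Gamma\ln(2\Gamma^2/\theta)\big\rceil.$$

**Proposition 3 (Decrease under suboptimal plans).** Suppose Assumptions 1–2 hold. Let $N\ge\underline N(c,\theta)$, $x\in X_c$ and $\mathbf u\in\mathbb U^N$. If $\Delta:=J_N(x,\mathbf u)-V_N(x)\le c$, then
$$\ell(x,u_0)+V_\infty(f(x,u_0))\le V_\infty(x)+\theta\sigma(x)+2\Delta.\tag{5}$$

### 3.3 Practical Exponential Stability with a Fixed Prior

**Theorem 1 (Fixed-prior MPPI).** Suppose Assumptions 1–2 hold. Let $c\ge1$, $\gamma:=\gamma(c)$, $N\ge\underline N(c,1/4)$, $\varepsilon\in(0,1]$, $p\in(0,1)$ and $T\ge1$. Let $P$ cover $X_c$, and put
$$q_\varepsilon:=\inf_{x\in X_c}P\Big(J_N(x,\cdot)\le V_N(x)+\tfrac1{32}\max\{\sigma(x),\varepsilon/\gamma\}\Big).$$
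Then Algorithm 1 satisfies, for every $x_0$ with $V_\infty(x_0)\le c$,
$$\mathbb P\Big[V_\infty(x_t)\le\max\big\{(1-\tfrac1{2\gamma})^tV_\infty(x_0),\ \varepsilon\big\}\ \text{ for }t=0,\dots,T\Big]\ge1-p\tag{6}$$
in each of the following cases.

1. $\eta=0$, (C) holds on $X_c$, $\lambda\le\bar\lambda$ and $M\ge8q_*^{-1}\ln(T/p)$. The constants $\bar\lambda,q_*>0$ do not depend on $\lambda$, $M$, $T$ or $p$.
2. $\eta=0$, (L) holds on $X_c$, $M\ge q_\varepsilon^{-1}\ln(2T/p)$ and $\lambda\le\bar\lambda$. Here $\bar\lambda>0$ may depend on $M$, $T$ and $p$.
3. $\eta=\varepsilon/(64d\gamma)$, $M\ge8q_\varepsilon^{-1}\ln(2T/p)$ and $\lambda\le\bar\lambda$. Here $\bar\lambda>0$ may depend on $T$ and $p$, but not on $M$.

**Remark 3 (Comparison with practical recurrence).** The hypotheses of Lei et al. (2026, Proposition 10) imply those of case 1. To recover their conclusion, choose $c$ so that $V_\infty\le c$ on the initial ball. Take $\varepsilon\le1/\gamma$ below their accuracy level and $T\ge2\gamma\ln(c/\varepsilon)$, and replace $p$ by $p/2$. On the event in (6), $\sigma(x_T)\le\varepsilon$ and $V_N(x_T)\le c$, so $x_T$ lies in their recurrence set.

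In addition, (6) bounds the transient and keeps the state near the origin for a time exponential in $M$. In case 1, lowering the temperature requires no additional samples.

**Corollary 1 (Sample complexity).** Fix $c$ and $N$, and consider cases 2 and 3 of Theorem 1.

1. If $P\ge\pi_0\operatorname{Unif}(\mathbb U^N)$ for a fixed $\pi_0>0$, then $M=O(\varepsilon^{-d}\ln(2T/p))$ suffices.
2. Suppose Assumption 3 holds and $c\in\mathcal D$. Let $P$ give weight $1/2$ to $\operatorname{Unif}(\mathbb U^N)$ and divide the rest equally among $\operatorname{Unif}(\mathbb U_s^N)$, $s\in\mathcal D\cap[\varepsilon/\gamma,c]$. Then $M=O(\ln(2/\varepsilon)\ln(2T/p))$ suffices.

The next result shows that the first bound has the optimal order for the uniform prior. It also shows that (6) cannot in general hold for all time.

**Proposition 4 (Limits of a fixed prior).** Let $n=m$, $\mathbb U=[0,1]^m$, $f(x,u)=u$ and $\ell(x,u)=\ell_f(x)=\sigma(x)=\|x\|_1$. This problem satisfies Assumptions 1–3 and has unique minimizers. Run Algorithm 1 from $x_0=0$ with any $N$, $M$, $\lambda>0$ and $\eta\ge0$.

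1. Let $P$ be uniform, $\varepsilon\le1/(2N)$ and $p\le1/2$. Then (L) holds, and (6) requires
$$M\ge\frac{d!}{2(N\varepsilon)^d}\ln\frac T{2Np}.$$
2. For every prior with full support, $\limsup_{t\to\infty}\sigma(x_t)=m$ almost surely.

### 3.4 Semi-global Exponential Stability with a Fixed Sample Size

Under Algorithm 2, a failed update can multiply $V_\infty$ by at most a constant. Later updates compensate for it, so failures need only be infrequent. This gives our main result.

**Theorem 2 (Exponential stability of scaled MPPI).** Suppose Assumptions 1–3 hold. Let $c\in\mathcal D$, $\gamma:=\gamma(c)$, $N\ge\underline N(c,1/4)$ and $\kappa:=\kappa_{N,c}$. Define
$$q:=(128\sqrt d\,\kappa)^{-d},\qquad K_0:=\gamma+4\sqrt d\,\kappa,\qquad K:=K_0\,\gamma(K_0c),\qquad \nu:=\lceil4\gamma\ln K+2\rceil.$$
For $p\in(0,1)$, run Algorithm 2 with constant parameters satisfying
$$\eta=\frac1{128d},\qquad M\ge\frac8q\ln\frac{12\nu}p,\qquad \lambda\le\min\Big\{\frac1{64\ln(2/q)},\ \frac p{6\cdot2^{20}\,\nu d^2\kappa^2}\Big\}.$$
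Then, for every $x_0$ with $V_\infty(x_0)\le c$,
$$\mathbb P\Big[V_\infty(x_t)\le\exp\big(-\tfrac t{4\gamma}\big)V_\infty(x_0)\ \text{ for all }t\ge0\Big]\ge1-p.\tag{7}$$
On this event, $\sigma(x_t)\le\gamma\exp(-t/(4\gamma))\,\sigma(x_0)$ for all $t\ge0$.

In a common special case the tilt is unnecessary, so only the prior and the temperature need to be scaled.

**Corollary 2 (No tilt).** In the setting of Lemma 1 and Theorem 2, suppose that $f$ is differentiable at $(0,0)$. Suppose also that the minimizers of $J_N(x,\cdot)$ over $\mathbb U^N$ form a convex set for each $x\in X_c$. Then there are $\bar\lambda,q'>0$, independent of $p$, such that (7) holds for $\eta=0$, $\lambda\le\bar\lambda$ and $M\ge(8/q')\ln(6\nu/p)$.

**Remark 4 (Interpretation of exponential stability).** The result is semi-global because every bounded set lies in some sublevel set $\{V_\infty\le c\}$. There is no residual neighborhood and no final time, and neither $N$ nor the decay rate depends on $p$. By Proposition 4, Algorithm 1 with a full-support prior cannot achieve this in general. The numerical constants have not been optimized.

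### 3.5 Global Stability and Infinite-Horizon Performance

We now let the parameters depend on the scale $s(x)$. This removes the restriction on the initial state and makes Assumption 3 optional.

**Theorem 3 (Global guarantees).** Suppose Assumptions 1–2 hold, and let $\theta\in(0,1)$ and $S_s=u_{\max}I$. There are parameters $(N_s,M_s,\lambda_s,\eta_s)_{s\in\mathcal D}$ such that Algorithm 2 satisfies, for every $x_0\in\mathbb R^n$,
$$\mathbb E\sum_{t\ge0}\ell(x_t,u_t)\le\frac{V_\infty(x_0)}{1-\theta}.\tag{8}$$
For every $p\in(0,1)$, with $\rho:=1-(1-\theta)/\gamma(V_\infty(x_0)/p)$, it also satisfies
$$\mathbb P\Big[V_\infty(x_t)\le\rho^t\,\frac{V_\infty(x_0)}p\ \text{ for all }t\ge0\Big]\ge1-p.\tag{9}$$
In particular, the origin is stable in probability, and almost surely $\sigma(x_t)\to0$ exponentially fast. Moreover:

1. If, for every horizon, (C) or (L) holds at all states with $P=\operatorname{Unif}(\mathbb U^N)$, one can take $\eta_s=0$ for all $s$.
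2. If Assumption 3 holds and its matrices $S_s$ are used instead, then for any prescribed $c\in\mathcal D$ one tuple of parameters, with $\eta>0$, can be used for all $s\le c$.

**Remark 5 (Computational effort).** In part 2, the number of rollouts is constant on $X_c$. Without Assumption 3, our choice of $M_s$ may grow without bound as $s\to0$. In both cases, the parameters may grow as $s\to\infty$.

## 4. Example

We illustrate the results analytically on the sampled nonholonomic integrator of Brockett (1983), with a homogeneous cost in the spirit of Coron et al. (2020). Let $x=(y,z)\in\mathbb R^2\times\mathbb R$, $\mathbb U=[-1,1]^2$ and
$$y^+=y+u,\qquad z^+=z+y_1u_2-y_2u_1.$$
Take $\sigma(x)=\|y\|^4+z^2$, $\ell(x,u)=\sigma(x)+\|u\|^4$ and $\ell_f=0$.

*(1) The assumptions hold.* Assumption 1 is immediate. For $\sigma(x)\le1$, put $\alpha=\sqrt{|z|}$ and $\beta=-\operatorname{sign}(z)\alpha$. The admissible inputs $-y$, $(\alpha,0)$, $(-\alpha,\beta)$, $(0,-\beta)$ reach the origin at cost $2\|y\|^4+11z^2\le11\sigma(x)$.

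For larger states, split the first move into equal admissible parts and repeat the three-step loop with a smaller amplitude. The resulting cost is bounded on bounded sets, which gives Assumption 2.

Let $S_s=(\gamma(s)s)^{1/4}I$. For $x\in X_s$, every optimal input satisfies $\|u_k\|^4\le\gamma(s)s$ and so lies in $\mathbb U_s$. By homogeneity,
$$J_N(x,\mathbf S_sv)/s=J_N\big((s^{-1/4}y,\,s^{-1/2}z),\ \gamma(s)^{1/4}v\big),$$
where $J_N$ is extended as a polynomial. The arguments on the right stay bounded for $s\le c$. Hence Assumption 3 holds.

*(2) Minimizers are not unique.* At $x^\circ=(0,0,1)$ we have $J_N(x^\circ,\mathbf u)=J_N(x^\circ,-\mathbf u)$. For $N\ge12$, we also have $J_N(x^\circ,0)=N>11\ge V_N(x^\circ)$. The minimizer set is therefore symmetric and does not contain $0$.

*(3) Too many samples defeat the unmodified algorithm.* Take Algorithm 1 with $\eta=0$, the uniform prior and a fixed $\lambda$. By symmetry and the law of large numbers, its update at $x^\circ$ tends to $0$ as $M\to\infty$.

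If $J_N(x,\cdot)$ and $J_N(x^\circ,\cdot)$ differ by at most $\iota$, the corresponding weights differ by a factor of at most $\exp(2\iota/\lambda)$, whatever $M$ is. By induction, starting from $x^\circ$, we get $x_t\to x^\circ$ in probability as $M\to\infty$ for each fixed $t$. Thus the conclusion of Lei et al. (2026, Proposition 10), which covers all large $M$, fails for this system. For the same reason, $\bar\lambda$ in case 2 of Theorem 1 must depend on $M$.

*(4) The present results apply.* Since $J_N$ is a polynomial, (L) holds for the uniform prior. The unmodified algorithm therefore satisfies (6), also from $x^\circ$, if $M$ is chosen first and $\lambda$ afterwards. By Theorem 2, scaled MPPI stabilizes the origin exponentially with probability at least $1-p$ and a fixed sample size.

## 5. Conclusions

Under local Lipschitz continuity, cost domination and a regular scaling at the origin, finite-sample MPPI can be made semi-globally exponentially stable with a fixed number of rollouts. Scaling the prior and temperature removes the residual error, and a random linear tilt removes the need for a unique minimizer. State-dependent parameters give global almost sure convergence and near-optimal expected cost. For the uniform fixed prior, the worst-case sample complexity of practical stability is of order $\varepsilon^{-d}\ln(T/p)$, using the tilt or condition (L). The analysis assumes an exact model and exact state measurements. Treating disturbances and reducing the dependence on $d$ for structured problems are left for future work.

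## References

- M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130, 1990.
- A. Auger and N. Hansen. Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search. arXiv:1310.8397, 2013.
- R. Bobiti and M. Lazar. Towards parallelizable sampling-based nonlinear model predictive control. arXiv:1701.02660, 2017.
- R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.
- J.-M. Coron, L. Grüne and K. Worthmann. Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.*, 58, 2020.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.
- C. Fiedler and G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
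- C. Fiedler and S. Trimpe. On the analysis of suboptimal nonlinear model predictive control schemes without terminal constraints. *IEEE Control Syst. Lett.*, 2025.
- G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50, 2005.
- L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53, 2008.
- H. Homburger, F. Messerer, M. Diehl and J. Reuter. Optimality and suboptimality of MPPI control in stochastic and deterministic settings. *IEEE Control Syst. Lett.*, 9, 2025.
- J. Ito, K. Honda and Y. Wasa. Exploration as feedback in model predictive path integral control. arXiv:2611.19252, 2026.
- C. Lei, D. Nešić and Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
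- Z. Liu, K. Chang and X. Chen. Clustering-embedded model predictive path integral control. arXiv:2607.06499, 2026.
- K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.
- S. E. Tuna, M. J. Messina and A. R. Teel. Shorter horizons for model predictive control. *American Control Conference*, 2006.
- G. Williams, A. Aldrich and E. A. Theodorou. Model predictive path integral control: from theory to parallel computation. *J. Guid. Control Dyn.*, 40, 2017.
- Y. Yan. A hidden path: stabilising MPPI via warm starts. arXiv:2612.40082, 2026.
- Z. Yi, C. Pan, G. He, G. Qu and G. Shi. CoVO-MPC: theoretical analysis of sampling-based MPC and optimal covariance design. *L4DC*, 2024.
- H.-J. Yoon and H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026a.
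- H.-J. Yoon and H. Kim. Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions. arXiv:2607.06945, 2026b.

## Supporting Theoretical Results

Assumptions 1–2 are in force throughout the appendices.

**Lemma 2 (Comparison of horizons).** The infimum defining $V_\infty$ is attained, $V_\infty$ is lower semicontinuous, and $\sigma\le V_\infty\le\bar a\sigma$. If $N,N'\in\mathbb N\cup\{\infty\}$, $0\le k<\min\{N,N'\}$ and $V_N(x)\le b$, then
$$V_{N'}(x)\le\Big[1+(\gamma(b)-1)\big(1-1/\gamma(b)\big)^k\Big]V_N(x).$$

*Proof.* The infinite-horizon cost is a supremum of continuous partial sums, and the space of input sequences is compact in the product topology. This gives attainment and lower semicontinuity. Extend the finite-horizon minimizers arbitrarily and take a convergent subsequence as the horizon tends to infinity. Every partial sum of the limit is at most $\bar a(x)\sigma(x)$, so $V_\infty\le\bar a\sigma$. The lower bound follows from $\ell\ge\sigma$.

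Take an optimal trajectory for $V_N(x)$ with stage costs $\ell_j$, and let $W_j:=V_{N-j}(\hat x_j)$ for $j\le k$. The principle of optimality gives $W_{j+1}=W_j-\ell_j$ and $\sigma(\hat x_j)\le\ell_j\le W_j\le b$. Hence $W_j\le\gamma(b)\ell_j$, and so $W_k\le(1-1/\gamma(b))^kV_N(x)$. Following this trajectory for $k$ steps and then continuing optimally gives
$$V_{N'}(x)\le V_N(x)-W_k+V_{N'-k}(\hat x_k)\le V_N(x)+(\gamma(b)-1)W_k.\qquad\blacksquare$$

**Lemma 3 (Coverage of the uniform prior).** In the notation of Section 3.1, if $P=\operatorname{Unif}(\mathbb K)$, then
$$P(g(x,\cdot)\le g^\star(x)+a)\ge h^d,\qquad h:=\min\{1,\ a/(2\sqrt d\,\kappa)\}.$$

*Proof.* Let $v^\star$ be a minimizer. The set $v^\star+h(\mathbb K-v^\star)$ lies in $\mathbb K$, has probability at least $h^d$, and is within distance $2\sqrt d\,h$ of $v^\star$. ∎

**Lemma 4 (Effect of a failed update).** Let $N\ge2$, $0<\sigma(x)\le c$ and $s=s(x)$. Suppose $\mathbb U_s^N$ contains a minimizer of $J_N(x,\cdot)$ and $g(x,\cdot)$ is $\kappa$-Lipschitz. Put $K_0=\gamma(c)+4\sqrt d\,\kappa$ and $K=K_0\gamma(K_0c)$. Then every $\mathbf u\in\mathbb U_s^N$ satisfies
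$$\ell(x,u_0)+V_\infty(f(x,u_0))\le K\sigma(x).$$

*Proof.* Let $x^+=f(x,u_0)$. Since $N\ge2$ and $s\le2\sigma(x)$,
$$\ell(x,u_0)+\sigma(x^+)\le J_N(x,\mathbf u)\le V_N(x)+2\sqrt d\,\kappa s\le K_0\sigma(x).$$
Thus $x^+\in X_{K_0c}$, and (2) gives $V_\infty(x^+)\le\gamma(K_0c)\sigma(x^+)$. ∎

## Proof of Lemma 1

For $x\in X_s$, every optimal input satisfies $\lambda_{\min}(R)\|u_k\|^2\le V_N(x)\le\gamma(s)s$. It therefore lies in $\mathbb U_s$. Also $\ell(0,u_e)=0$ forces $u_e=0$, so $f(0,0)=0$.

Fix $N$ and $c$, and let $C$ denote constants independent of $s\le c$. For $x\in X_s$ and $\mathbf u,\mathbf u'\in\mathbb U_s^N$, the norms of $x$, $\mathbf u$ and $\mathbf u'$ are at most $C\sqrt s$. All predicted states lie in one bounded set, on which $f$ is Lipschitz. By induction,
$$\|\hat x_k\|,\ \|\hat x_k'\|\le C\sqrt s,\qquad \|\hat x_k-\hat x_k'\|\le C\|\mathbf u-\mathbf u'\|.$$
Since the costs are quadratic,
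$$|J_N(x,\mathbf u)-J_N(x,\mathbf u')|\le C\sqrt s\,\|\mathbf u-\mathbf u'\|\le Cs\,\|\mathbf S_s^{-1}(\mathbf u-\mathbf u')\|.$$
A penalty that vanishes near the origin is zero along all these trajectories when $s$ is small. The remaining scales $s\le c$ are finite in number and are covered by Assumption 1. ∎

## Proof of Proposition 1

We omit the argument $x$.

**(1) The weighted cost is small.** Let $M_a$ be the number of samples with $g(v_i)\le g^\star+a$. The Chernoff bound gives
$$\mathbb P(M_a<Mq/2)\le\exp(-Mq/8).\tag{10}$$
Put $h_i:=g(v_i)-\xi^\top v_i$ and $Z:=\sum_i\exp(-h_i/\lambda)$. Then $h_i=-\lambda\ln\omega_i-\lambda\ln Z$ and $|\xi^\top v_i|\le d\eta$. The entropy of the weights is at most $\ln M$, and $Z\ge M_a\exp(-(g^\star+a+d\eta)/\lambda)$. Therefore, when $M_a\ge Mq/2$,
$$\sum_i\omega_ig(v_i)\le d\eta+\lambda\ln M-\lambda\ln Z\le g^\star+a+2d\eta+\lambda\ln(2/q).\tag{11}$$
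This step is also valid for $\eta=0$.

**(2) The weighted variance is small.** Fix the samples. Differentiating the $j$-th coordinate of $\bar v$ gives
$$\lambda\,\frac{\partial\bar v_j}{\partial\xi_j}=\sum_i\omega_i(v_{i,j}-\bar v_j)^2.$$
Since $\bar v_j\in[-1,1]$, the average of the left side over $\xi_j\in[-\eta,\eta]$ is at most $\lambda/\eta$. Summing over $j$ shows that $W:=\sum_i\omega_i\|v_i-\bar v\|^2$ satisfies $\mathbb EW\le d\lambda/\eta$. By Markov's inequality, $W\le2d\lambda/(\eta\delta)$ with probability at least $1-\delta/2$.

**(3) Conclusion.** The Lipschitz property and the Cauchy–Schwarz inequality give $g(\bar v)\le\sum_i\omega_ig(v_i)+\kappa\sqrt W$. Under (4), the probability in (10) is at most $\delta/2$. Hence, with probability at least $1-\delta$,
$$G\le a+2d\eta+\lambda\ln(2/q)+\kappa\sqrt{2d\lambda/(\eta\delta)}.$$
By (4), each of the last three terms is at most $e$. ∎

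## Proof of Proposition 2

**(1)** Let $\mathcal C_a(x)$ be the convex hull of $\{v:g(x,v)\le g^\star(x)+a\}$. We claim that, for some $a>0$,
$$g(x,\cdot)\le g^\star(x)+e/2\quad\text{on }\mathcal C_{2a}(x),\text{ for all }x\in X.$$
Otherwise there are $a_k\to0$, $x_k\in X$ and $w_k\in\mathcal C_{2a_k}(x_k)$ that violate this bound. By Carathéodory's theorem, $w_k$ is a convex combination of $d+1$ points that are $2a_k$-optimal at $x_k$. Pass to a subsequence along which the states, points and coefficients converge. By continuity of $g$ and $g^\star$, the limit of $w_k$ is a convex combination of minimizers at the limit state, with suboptimality at least $e/2$. This contradicts (C).

Let $q_*:=\inf_{x\in X}P(g(x,\cdot)\le g^\star(x)+a)>0$. By (10), $M_a\ge Mq_*/2$ with probability at least $1-\exp(-Mq_*/8)$. On this event, the samples that are not $2a$-optimal have total weight at most
$$\frac{M\exp(-2a/\lambda)}{M_a\exp(-a/\lambda)}\le\frac2{q_*}\exp(-a/\lambda).$$
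The distance from $\bar v$ to $\mathcal C_{2a}(x)$ is at most $2\sqrt d$ times this weight. Thus $G\le e/2+4\sqrt d\,\kappa q_*^{-1}\exp(-a/\lambda)$, which is at most $e$ below a temperature threshold that is independent of $M$ and $x$.

**(2)** Suppose the claim fails. Then there are $\lambda_k\to0$ and $x_k\to x\in X$ at which the failure probability exceeds $\delta$. Use the same samples for all $k$, and denote the updates by $\bar v^k$. Let $b:=\min_ig(x,v_i)$, and let $I$ be the set of indices attaining it.

By Fubini's theorem, two independent, identically distributed real variables almost surely do not coincide at a value that is not an atom of their law. So, almost surely, either $|I|=1$ or the level set $\{g(x,\cdot)=b\}$ has positive $P$-measure. In both cases $g(x,\cdot)\le b$ on the convex hull of $\{v_i:i\in I\}$, using (L) in the second.

The weights outside $I$ tend to zero as $k\to\infty$, so all limit points of $\bar v^k$ lie in this hull. Consequently, almost surely,
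$$\limsup_k\Big[g(x_k,\bar v^k)-\min_ig(x_k,v_i)\Big]\le0.$$
By dominated convergence, the failure probability tends to zero. This is a contradiction. ∎

## Proof of Proposition 3

Let $b:=(\gamma(c)+1)c$, so that $\Gamma=\gamma(b)$, and let $x^+:=f(x,u_0)$. The choice of $N$ gives
$$\zeta:=(\Gamma-1)(1-1/\Gamma)^{N-2}\le\Gamma\exp(-(N-2)/\Gamma)\le\theta/(2\Gamma)\le1.$$
We have $V_\infty(x)\le b$ and $\ell(x,u_0)+V_{N-1}(x^+)\le V_N(x)+\Delta\le b$. Lemma 2 with $k=N-2$ therefore gives
$$V_\infty(x^+)\le(1+\zeta)V_{N-1}(x^+),\qquad V_N(x)\le(1+\zeta)V_\infty(x).$$
Both $V_N(x)$ and $V_\infty(x)$ are at most $\Gamma\sigma(x)$. Hence
$$\ell(x,u_0)+V_\infty(x^+)\le(1+\zeta)(V_N(x)+\Delta)\le V_\infty(x)+2\zeta\Gamma\sigma(x)+2\Delta,$$
which implies (5). ∎

## Proof of Theorem 1

**(1) One update.** Put $\mu(x):=\max\{\sigma(x),\varepsilon/\gamma\}$. Call an update at $x\in X_c$ successful if its suboptimality is at most $\mu(x)/8$. In each case it fails with probability at most $p/T$.

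- In case 1, apply Proposition 2(1) with $e=\varepsilon/(8\gamma)$.
- In case 2, the probability that no sample is $\mu(x)/32$-optimal is at most $\exp(-Mq_\varepsilon)\le p/(2T)$. Combine this with Proposition 2(2) for $e=\varepsilon/(32\gamma)$ and $\delta=p/(2T)$.
- In case 3, apply Proposition 1 with $a=\mu(x)/32$, $e=\varepsilon/(32\gamma)$, $q=q_\varepsilon$ and $\delta=p/T$.

**(2) Decrease.** Since $\mu(x)/8\le c$, Proposition 3 shows that a successful update satisfies
$$V_\infty(x^+)\le V_\infty(x)-\tfrac34\sigma(x)+\tfrac14\mu(x).$$
If $\sigma(x)\ge\varepsilon/\gamma$, the right side is at most $(1-\frac1{2\gamma})V_\infty(x)$ by (2). Otherwise it is at most $(\gamma-\frac34)\varepsilon/\gamma+\varepsilon/(4\gamma)\le\varepsilon$.

**(3) Iteration.** With probability at least $1-p$, there is no $t<T$ at which $x_t\in X_c$ and the update fails. On this event, induction shows that the state stays in $\{V_\infty\le c\}\subseteq X_c$ and satisfies the bound in (6). ∎

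## Proof of Corollary 1

For part 1, Lemma 3 with $a=\varepsilon/(32\gamma)$ gives $q_\varepsilon\ge\pi_0(\varepsilon/(64\gamma\sqrt d\,\kappa))^d$, where $\kappa$ is independent of $\varepsilon$.

For part 2, fix $x\in X_c$ and let $s$ be the smallest element of $\mathcal D$ with $s\ge\mu(x)$. Then $s\in[\varepsilon/\gamma,c]$, $x\in X_s$ and $\mu(x)/32\ge s/64$. By Assumption 3 and Lemma 3, a sample from $\operatorname{Unif}(\mathbb U_s^N)$ is $s/64$-optimal with probability at least $(128\sqrt d\,\kappa_{N,c})^{-d}$. There are at most $1+\log_2(\gamma c/\varepsilon)$ scales, so
$$q_\varepsilon\ge\frac{(128\sqrt d\,\kappa_{N,c})^{-d}}{2+2\log_2(\gamma c/\varepsilon)}.\qquad\blacksquare$$

## Proof of Proposition 4

Here $J_N(x,\mathbf u)=\|x\|_1+\|\mathbf u\|_1$. Thus the unique minimizer is $0$, and $V_N=V_\infty=\sigma$. Assumptions 1–3 hold with $\bar a=1$ and $S_s=sI$. The weights do not depend on $x$, so $x_1,x_2,\dots$ are i.i.d.

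**(1)** The level sets of $J_N(x,\cdot)$ are null, so (L) holds. A sample satisfies $\|\mathbf u\|_1\le N\varepsilon$ with probability $\alpha:=(N\varepsilon)^d/d!\le1/2$. With probability $(1-\alpha)^M\ge\exp(-2\alpha M)$, no sample does.

On that event $\|\bar{\mathbf u}\|_1>N\varepsilon$, because $\|\cdot\|_1$ is linear on $\mathbb U^N$. Some block of $\bar{\mathbf u}$ then has $1$-norm greater than $\varepsilon$. The $N$ blocks are exchangeable, so
$$\pi:=\mathbb P(\sigma(x_1)>\varepsilon)\ge N^{-1}\exp(-2\alpha M).$$
Property (6) says that $(1-\pi)^T\ge1-p$, which implies $\pi T\le-\ln(1-p)\le2p$. Combining the two bounds on $\pi$ proves the claim.

**(2)** Fix $b<m$. With positive probability, the first blocks of all $M$ samples have $1$-norm greater than $b$, and then $\sigma(x_1)>b$. By independence, $\sigma(x_t)>b$ infinitely often almost surely. Also $\sigma(x_t)\le m$ for all $t\ge1$. ∎

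## Proof of Theorem 2

We first bound one update, then control the frequency of failures, and finally combine the two.

**(1) One update.** Let $\delta:=p/(6\nu)$, $0\ne x\in X_c$ and $s=s(x)$. Then $s\le c$, since $c\in\mathcal D$. By Assumption 3, $g(x,\cdot)$ is $\kappa$-Lipschitz and $g^\star(x)=V_N(x)/s$. By Lemma 3, the hypotheses of Proposition 1 hold with $a=e=1/64$ and the stated parameters. Hence
$$\mathbb P(G\le1/16)\ge1-\delta.\tag{12}$$
If $G\le1/16$, the suboptimality is at most $s/16\le\sigma(x)/8$. Proposition 3 and (2) then give
$$V_\infty(x^+)\le V_\infty(x)-\tfrac12\sigma(x)\le\exp\big(-\tfrac1{2\gamma}\big)V_\infty(x).\tag{13}$$
Whatever the samples are, $\bar{\mathbf u}\in\mathbb U_s^N$, so Lemma 4 gives
$$V_\infty(x^+)\le KV_\infty(x).\tag{14}$$
At $x=0$, both (13) and (14) hold trivially.

**(2) Frequency of failures.** Call time $t$ bad if $0\ne x_t\in X_c$ and $G>1/16$ at that step. Let $B_t$ count the bad times among $0,\dots,t-1$. Given the past, each time is bad with probability at most $\delta$. By successive conditioning, any $j$ specified times are all bad with probability at most $\delta^j$.

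Suppose $B_t>t/\nu$ for some $t$, and put $j:=B_t\ge1$. Then $t<\nu j$, so $B_{\nu j}\ge j$. Therefore
$$\mathbb P(\exists t:\ B_t>t/\nu)\le\sum_{j\ge1}\binom{\nu j}{j}\delta^j\le\sum_{j\ge1}(3\nu\delta)^j=\sum_{j\ge1}(p/2)^j\le p.$$

**(3) Exponential decay.** Work on the event that $B_t\le t/\nu$ for all $t$. Suppose the bound in (7) holds at all times before $t$. Then $x_0,\dots,x_{t-1}\in X_c$. Apply (14) at the bad times and (13) at the others to obtain
$$V_\infty(x_t)\le\exp\Big(-\frac t{2\gamma}+B_t\Big(\ln K+\frac1{2\gamma}\Big)\Big)V_\infty(x_0).$$
Since $B_t\le t/\nu$ and $\nu\ge4\gamma\ln K+2$, the exponent is at most $-t/(4\gamma)$. This proves (7) by induction. The bound on $\sigma(x_t)$ follows from (2). ∎

## Proof of Corollary 2

The tilt was used only to obtain (12), so it suffices to prove (12) for $\eta=0$.

By the estimates in the proof of Lemma 1, the predicted states differ from those of the linearization of $f$ at $(0,0)$ by $o(\sqrt s)$ as $s\to0$. This holds uniformly over $x\in X_s$ and $\mathbf u\in\mathbb U_s^N$. Any state penalty is zero for small $s$. Hence $J_N(x,\cdot)$ is within $o(s)$ of a convex quadratic function on $\mathbb U_s^N$.

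Choose $s_0>0$ such that $g(x,\cdot)$ is within $1/128$ of a convex function for all $s\le s_0$ and $x\in X_s$. At these scales, Jensen's inequality gives
$$g(x,\bar v)\le\sum_i\omega_ig(x,v_i)+1/64.$$
Let $\lambda\le1/(64\ln(2/q))$. By Lemma 3, (10) and (11) with $a=1/64$, we get $G\le3/64$ except with probability at most $\exp(-Mq/8)$.

For each of the finitely many scales $s\in\mathcal D\cap(s_0,c]$, the minimizers in $\mathbb U_s^N$ form the intersection of two convex sets. Thus Proposition 2(1) applies with $X=X_s$ and $e=1/16$. Let $\bar\lambda$ and $q'$ be the smallest of the temperature thresholds and coverage constants obtained, including those for $s\le s_0$. Then $\mathbb P(G>1/16)\le\exp(-Mq'/8)\le p/(6\nu)$, which is (12). ∎

## Proof of Theorem 3

**(1) Parameter selection.** Fix $s\in\mathcal D$. Put $c_s:=s$, or $c_s:=\max\{s,c\}$ in part 2, and take $N_s:=\underline N(c_s,\theta/3)$. Let $\kappa\ge1$ be a Lipschitz constant of $g(x,\cdot)$ for all $x\in X_s$. It exists by Assumption 1, and in part 2 we take $\kappa=\kappa_{N_s,c_s}$. In either situation $\mathbb U_s^{N_s}$ contains a minimizer.

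Let $K$ be the constant of Lemma 4 for $c_s$ and $\kappa$, and put $\delta:=\theta/(3K)$. Lemma 3 and Proposition 1, with $a=e=\theta/48$, provide $M_s$, $\lambda_s$ and $\eta_s$ such that
$$\mathbb P(G\le\theta/12)\ge1-\delta\qquad\text{for all }x\in X_s.$$
In part 2, all these choices depend on $s$ only through $c_s$, so they coincide for $s\le c$.

In part 1, we obtain the same bound with $\eta_s=0$. Under (C), use Lemma 3 and Proposition 2(1). Under (L), first use Lemma 3 to choose $M_s$ so that some sample is $\theta/24$-optimal with probability at least $1-\delta/2$. Then apply Proposition 2(2) with tolerance $\theta/24$ and failure probability $\delta/2$.

**(2) Expected decrease.** Let $x\ne0$ and $s=s(x)$. If $G\le\theta/12$, the suboptimality is at most $\theta\sigma(x)/6$. Proposition 3 then gives
$$\ell(x,u)+V_\infty(x^+)\le V_\infty(x)+\tfrac23\theta\sigma(x).$$
Otherwise Lemma 4 bounds the left side by $K\sigma(x)$. Since $\delta K=\theta/3$,
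$$\mathbb E\big[\ell(x,u)+V_\infty(x^+)\mid x\big]\le V_\infty(x)+\theta\sigma(x).\tag{15}$$
This also holds at $x=0$. Using $\sigma\le\ell$ and summing (15) over time proves (8).

**(3) Stability.** The case $x_0=0$ is trivial, so let $b:=V_\infty(x_0)/p>0$. If $V_\infty(x)\le b$, then $x\in X_b$, and (15) and (2) give
$$\mathbb E[V_\infty(x^+)\mid x]\le V_\infty(x)-(1-\theta)\sigma(x)\le\rho V_\infty(x),\qquad \rho\in[\theta,1).$$
Let $\tau:=\inf\{t:V_\infty(x_t)>b\}$. Then $Y_t:=\rho^{-(t\wedge\tau)}V_\infty(x_{t\wedge\tau})$ is a nonnegative supermartingale. Ville's maximal inequality gives $\mathbb P(\sup_tY_t\ge b)\le Y_0/b=p$.

Outside this event $\tau=\infty$, because otherwise $Y_\tau>b$. This proves (9). Letting $x_0\to0$ in (9) gives stability in probability, and letting $p\to0$ gives almost sure exponential convergence. ∎
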